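\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Pure Nash Equilibria in Parallel Resource Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which non-separable cost functions guarantee pure Nash equilibria when players choose among parallel facilities. A facility is a group of interacting resources whose cost function comes from a given set, up to a positive factor and additive constants. Every player picks one facility and has access to at most one resource in each. These games are singleton resource graph games, and they include multi-class congestion games on parallel links.
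\begin{enumerate}
\item For local effect costs, which are sums of arbitrary functions of single loads, we show that there are exactly four maximal sets of cost functions that guarantee equilibria. One consists of the known potential costs. For the second, equilibria come from a fixed point and a laminar rounding. For the other two, they come from deferred acceptance algorithms. We also characterize sets of arbitrary cost functions, provided that one member has a \emph{fork}, a pattern in which one player displaces two others.
\item For the last three sets, equilibria still exist when the players evaluate costs through individual non-decreasing functions and choose bases of matroids on the facilities.
\item For affine costs, three maximal sets remain. As an application, a set of weights guarantees equilibria in singleton congestion games with non-decreasing player-specific costs if and only if it consists of one weight, or of two weights in ratio $k:(k+1)$ for a positive integer $k$.
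\end{enumerate}
\end{abstract}

\section{Introduction}

When selfish agents share an infrastructure, their effects on each other are rarely symmetric. A truck delays a car more than the car delays the truck, and an urgent job holds up a routine job without being held up in return. It is natural to ask which interactions of this kind still allow the system to settle in a pure Nash equilibrium.

The resource graph games of Jiang et al.~\cite{JCL} give this question a precise form. Players choose among resources, and the cost $c_r(\vec x)$ of resource $r$ may depend on the entire load vector $\vec x$. Harks, Klimm, and Matuschke~\cite{HKM} answered it for unrestricted strategy spaces. They showed that a composition-closed set of cost functions guarantees equilibria for unweighted players only if the effects between distinct resources are linear and symmetric. In that setting, the guarantee always comes from an exact potential.

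Their counterexamples use players who occupy several resources at once. With singleton strategies, equilibria can exist for other reasons, as the theorems of Milchtaich~\cite{Mil} and of Gale and Shapley~\cite{GS} show. We look for the complete list of such reasons in \emph{parallel games}. Here, the resources are grouped into facilities, and they interact only within a facility. A player chooses a facility, and the resource that she would occupy in it is given. One may think of this resource as her class, weight, or rank at that facility.

\begin{example}[Multi-class traffic]
Facilities are parallel roads and resources are vehicle classes. The cost $c_r(\vec x)$ is the delay of class $r$ on a road that carries $x_s$ vehicles of each class $s$. This is an atomic version of the model of Dafermos~\cite{Daf}.
\end{example}

In the next two examples, players evaluate costs through individual non-decreasing functions.

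\begin{example}[Weighted players with player-specific costs]
Given weights $w_1,\dots,w_m$, let $c_r(\vec x)=\sum_s w_sx_s$, and let a player of weight $w_r$ use resource $r$ in every facility. These are the weighted games of Milchtaich~\cite{Mil}. They have equilibria when all weights are equal, but not in general.
\end{example}

\begin{example}[Stable matchings]
Facilities are colleges, and a student uses resource $r$ at a college that ranks her $r$-th. Let $c_r(\vec x)=\sum_{s\le r}x_s$. A student pays according to her preference list as long as this number is within the capacity, and a prohibitive amount otherwise. She may also stay unmatched. The equilibria are the stable matchings.
\end{example}

\begin{example}[Nested congestion]\label{ex:nested}
Let $\vec c(\vec x)=(x_1,\;x_1+x_2+x_3,\;x_2+x_3)$. The effects are not symmetric. The players are not substitutes either, since users of resource $1$ can drive out users of resource $2$ and thereby attract users of resource $3$. We will see that equilibria nevertheless always exist.
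\end{example}

\subsection{Our results}

A set $\C$ of cost functions is \emph{consistent} if a pure Nash equilibrium exists in every parallel game whose facilities have costs from $\C$, up to positive factors and additive constants.

\begin{enumerate}
\item Our main result concerns \emph{local effect functions}~\cite{LT}, which have the form $c_r(\vec x)=\sum_s h_{r,s}(x_s)$ with arbitrary functions $h_{r,s}$. Theorem~\ref{thm:main} shows that a set of such functions is consistent if and only if its members are all \emph{symmetric}, all \emph{laminar}, all \emph{ascending}, or all \emph{descending}. Each property is an explicit condition on a single function, and none implies another.

\item Theorem~\ref{thm:fork} drops the local effect assumption for sets in which some function has a fork. Such a set is consistent if and only if its members are all symmetric, all ascending, or all descending. The key step in both theorems turns a non-ascending and a non-descending function into two teams that play a hat guessing game. A winning strategy for the hat game then rules out every equilibrium.

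\item Theorem~\ref{thm:exist} proves existence for laminar local effect functions, for ascending functions, and for descending functions in a wider model, with player-specific costs and matroids on the facilities.

\item For affine costs, ascending and descending coincide (Theorem~\ref{thm:affine}). We derive a graph-theoretic characterization for the case that each resource costs the total load of a neighborhood containing it (Theorem~\ref{thm:graphs}). We also determine the sets of weights for which Milchtaich's weighted games always have equilibria (Theorem~\ref{thm:weights}). For instance, they do for the weights $\{1,2\}$ and $\{2,3\}$, but not for $\{1,3\}$ or $\{3,5\}$.
\end{enumerate}
We do not classify general cost functions without forks, or games in which a player can choose among several resources of one facility; see Section~\ref{sec:scope}.

\subsection{Related work}

Rosenthal~\cite{Ros} introduced the potential argument for congestion games. Characterizations of consistent separable costs are due to Harks and Klimm~\cite{HK} for weighted games and to Gairing and Klimm~\cite{GK} for player-specific costs. The work closest to ours is~\cite{HKM}, from which we take the question and the idea of building counterexamples from disjoint copies of a cost function. For matroid strategy spaces, and hence for singletons, that paper gives a sufficient condition only. Leyton-Brown and Tennenholtz~\cite{LT} characterize the local effect games that have a potential and exhibit further games with equilibria. More recently, Siialov et al.~\cite{SSZ} study singleton games with resource-dependent weights, and Neary~\cite{Nea} characterizes the undirected graphs on which all binary-action games with strategic substitutes have equilibria.

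Ackermann et al.~\cite{ARV} extend Milchtaich's theorem to matroids. Congestion games and two-sided markets are combined through priorities by Ackermann et al.~\cite{AGMRV} and Takazawa~\cite{Tak}. Our algorithms follow the deferred acceptance scheme for substitutable preferences~\cite{GS,KC,HM}. A facility has no preferences, however, so the rule for whom to reject must be derived from its cost function. Gul and Stacchetti~\cite{GuS} and Hatfield and Kojima~\cite{HaK} prove that substitutes conditions are necessary in markets where the other agents may have arbitrary unit-demand preferences. Our counterexamples may use only the given cost functions.

Three of our tools come from elsewhere. Rounding a fractional equilibrium by discrete convexity is a method from the theory of indivisible goods; see Danilov et al.~\cite{DKM}. Networks of gates were used for stable matchings by Subramanian~\cite{Sub}. The hat guessing strategy is due to Butler et al.~\cite{BHKL}; see also~\cite{GG}.

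\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, $\vec 1_r$ for the $r$-th unit vector, and $\vec x(L)=\sum_{s\in L}x_s$. The number $\chi(\cdot)$ is $1$ if its argument is true and $0$ otherwise. A family of sets is \emph{laminar} if any two members are disjoint or nested.

A \emph{cost function} is a map $\vec c:\Z^m_{\ge0}\to\R^m$, where $m$ may vary from function to function. Its \emph{prices} and its \emph{effect matrix} $J(\vec z)$ are given by
\[
p_r(\vec z)=c_r(\vec z+\vec 1_r),\qquad J_{r,s}(\vec z)=p_r(\vec z+\vec 1_s)-p_r(\vec z).
\]
Thus $p_r(\vec z)$ is what a player pays on $r$ when the other players generate the load $\vec z$. We call $\vec c$ \emph{monotone} if $J(\vec z)\ge 0$ for all $\vec z$. A \emph{fork} of $\vec c$ consists of a load $\vec z$ and resources $r,s,t$, not necessarily distinct, with
\begin{equation}\label{eq:fork}
J_{s,r}(\vec z)>J_{s,t}(\vec z)\quad\text{and}\quad J_{t,r}(\vec z)>J_{t,s}(\vec z).
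\end{equation}
We call $\vec c$ a \emph{local effect function} if $c_r(\vec x)=\sum_{s\in[m]}h_{r,s}(x_s)$ for some functions $h_{r,s}:\Z_{\ge0}\to\R$. In this case, $J_{r,s}(\vec z)$ depends only on $z_s$.

Let $\C$ be a set of cost functions. A \emph{parallel game over $\C$} has $n$ players and a finite set $F$ of facilities. Each facility $f$ has its own resources and a cost function $\vec c^f=\lambda\vec c+\vec b$, where $\vec c\in\C$, $\lambda>0$, and $\vec b\in\R^m$ may depend on $f$. Player $i$ has a non-empty set $F_i\subseteq F$ and one resource $r(i,f)$ in each $f\in F_i$. She chooses one facility from $F_i$ and adds a unit of load to her resource there. In a strategy profile, her price at $f\in F_i$ is
\[
q_{i,f}=p^f_{r(i,f)}(\vec z),\quad\text{where $\vec z$ is the load of the other players at $f$.}
\]
She pays the price of the chosen facility. This is the singleton resource graph game with cost function $\bigoplus_{f\in F}\vec c^f$ in the notation of~\cite{HKM}. A profile is a \emph{pure Nash equilibrium} if no player can lower her cost by a unilateral change. The set $\C$ is \emph{consistent} if every parallel game over $\C$ has a pure Nash equilibrium.

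In the more general \emph{parallel matroid game}, player $i$ chooses a base $B_i$ of a matroid on $F_i$. She pays $\sum_{f\in B_i}\psi_{i,f}(q_{i,f})$, where the functions $\psi_{i,f}:\R\to\R$ are non-decreasing. We use two standard facts about matroids.
\begin{itemize}
\item[(M1)] Let $B$ be a base of minimum weight. If the weight of $f\in B$ increases, some new minimum-weight base contains $B-f$. If the weight of $f\notin B$ decreases, some new minimum-weight base is contained in $B+f$. This follows from the greedy algorithm; cf.~\cite{ARV}.
\item[(M2)] Intersect a matroid base polytope with integer lower and upper bounds on the coordinate sums over the sets of a laminar family. Then all vertices of the resulting polytope are integral. This is a case of the intersection theorem for integral generalized polymatroids~\cite{FT}.
\end{itemize}

\section{Consistent cost functions for parallel games}

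The characterization involves four properties. All are invariant under $\vec c\mapsto\lambda\vec c+\vec b$ with $\lambda>0$.

\begin{definition}\label{def:four}
Let $\vec c$ be a cost function. All vectors below lie in $\Z^m_{\ge0}$.
\begin{enumerate}
\item $\vec c$ is \emph{symmetric} if $J(\vec z)$ is symmetric for all $\vec z$.
\item $\vec c$ is \emph{laminar} if it is a monotone local effect function and, for every $\vec z$, we have $J_{r,r}(\vec z)\ge J_{r,s}(\vec z)$ for all $r,s$, and the \emph{level sets} $\{s:J_{r,s}(\vec z)\ge\tau\}$ with $r\in[m]$ and $\tau>0$ form a laminar family.
\item $\vec c$ is \emph{ascending} if it is monotone and the following holds for all $\vec x$ and all vectors $\vec u^r$, $r\in\supp(\vec x)$, with $u^r_r\ge x_r$. If
\begin{equation}\label{eq:asc}
c_s(\vec u^r-\vec 1_r+\vec 1_s)>c_s(\vec u^s)\quad\text{whenever } u^r_s<x_s,
\end{equation}
then $c_r(\vec u^r)\ge c_r(\vec x)$ for all $r\in\supp(\vec x)$.
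\item $\vec c$ is \emph{descending} if it is monotone and the following holds for all $\vec x$ and all vectors $\vec u^r$, $r\in[m]$, with $u^r_r\le x_r$. If
\begin{equation}\label{eq:desc}
p_s(\vec u^r+\vec 1_r-\vec 1_s)<p_s(\vec u^s)\quad\text{whenever } u^r_s>x_s,
\end{equation}
then $p_r(\vec u^r)\le p_r(\vec x)$ for all $r\in[m]$.
\end{enumerate}
\end{definition}

To interpret the third property, regard $c_s(\vec u^s)$ as the largest cost that users of $s$ tolerate. Then $\vec u^r$ is a possible future load in which all users of $r$ can stay, and in which users of other resources have left only for good reason. The property says that if $\vec x$ is intolerable for someone, then some resource has no such future. A user of that resource can be sent away for good. The fourth property is the mirror image.

\begin{theorem}\label{thm:main}
For a set $\C$ of local effect functions, the following are equivalent.
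\begin{enumerate}
\item $\C$ is consistent for parallel games.
\item The functions in $\C$ are all symmetric, all laminar, all ascending, or all descending.
\end{enumerate}
None of these four properties implies another. Hence there are exactly four maximal consistent sets of local effect functions.
\end{theorem}

\begin{theorem}\label{thm:fork}
Let $\C$ be a set of arbitrary cost functions, at least one of which has a fork. Then $\C$ is consistent for parallel games if and only if its members are all symmetric, all ascending, or all descending.
\end{theorem}

We prove the two theorems together, one direction at a time.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fork}: Sufficiency}

The symmetric case is Rosenthal's argument. Symmetry means that $p_r(\vec z)+p_s(\vec z+\vec 1_r)=p_s(\vec z)+p_r(\vec z+\vec 1_s)$. So if the players enter a facility one by one, the sum of the prices at which they enter does not depend on their order. The total of these sums over all facilities is an exact potential. For the other three cases, we prove more.

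\begin{theorem}\label{thm:exist}
A parallel matroid game has a pure Nash equilibrium if the cost functions of its facilities are all laminar, all ascending, or all descending.
\end{theorem}

Fix such a game. Let $P_{i,f}$ be the set of values $p^f_{r(i,f)}(\vec z)$ over all $\vec z$ with entries in $\{0,\dots,n\}$. This finite set contains every possible price $q_{i,f}$. In all three cases, we construct the following certificate.

\begin{lemma}\label{lem:cert}
Let $(B_i)_{i\in[n]}$ be a strategy profile and let $\pi_{i,f}\in\R$. Suppose that each $B_i$ is a minimum-weight base for the weights $\psi_{i,f}(\pi_{i,f})$, that $q_{i,f}\le\pi_{i,f}$ for $f\in B_i$, and that $q_{i,f}\ge\pi_{i,f}$ for $f\in F_i\setminus B_i$. Then the profile is a pure Nash equilibrium.
\end{lemma}

\begin{proof}
A deviation of player $i$ does not change her prices $q_{i,f}$. Replacing $\pi_{i,f}$ by $q_{i,f}$ weakly lowers the weights inside $B_i$ and weakly raises those outside. Thus $B_i$ remains optimal.
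\end{proof}

We begin with laminar costs. Let $\vec c$ be laminar and let $\vec v\in\R^m_{\ge0}$ be a fractional load. Let $\mathcal L(\vec v)$ be the laminar family of all singletons and all level sets of $J(\lfloor\vec v\rfloor)$. We consider the roundings
\[
Q(\vec v)=\bigl\{\vec x\in\Z^m:\lfloor\vec v(L)\rfloor\le\vec x(L)\le\lceil\vec v(L)\rceil\text{ for all }L\in\mathcal L(\vec v)\bigr\}.
\]

\begin{lemma}\label{lem:round}
Let $\vec c$ be laminar and $\vec v\in\R^m_{\ge0}$.
\begin{itemize}
\item[(a)] If $\vec x,\vec x'\in Q(\vec v)$ and $x_r\ge1$, then $p_r(\vec x-\vec 1_r)\le p_r(\vec x')$.
\item[(b)] $Q(\vec v)\subseteq Q(\vec v')$ for all $\vec v'\in\R^m_{\ge0}$ sufficiently close to $\vec v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\vec z=\lfloor\vec v\rfloor$. Let $\mu$ be the largest off-diagonal entry in row $r$ of $J(\vec z)$, with $\mu=0$ if $m=1$, and let $L_\tau$ be the level sets of this row. For every $s$,
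\[
J_{r,s}(\vec z)=(J_{r,r}(\vec z)-\mu)\,\chi(s=r)+\int_0^\mu\chi(s\in L_\tau)\,d\tau .
\]
Both $\vec x$ and $\vec x'$ lie in $\vec z+\{0,1\}^m$, where $p_r$ is affine with slopes $J_{r,s}(\vec z)$. As $\vec x(L_\tau)-\vec x'(L_\tau)\le1$, we get
\begin{equation}\label{eq:round}
p_r(\vec x)-p_r(\vec x')\le(J_{r,r}(\vec z)-\mu)(x_r-x'_r)+\mu .
\end{equation}
Let $\vec z'$ be $\vec z$ with its $r$-th entry replaced by $x_r-1$. Then $p_r(\vec x)-p_r(\vec x-\vec 1_r)=J_{r,r}(\vec z')$, so it suffices to bound the right-hand side of~\eqref{eq:round} by $J_{r,r}(\vec z')$. If $x_r>x'_r$, then $\vec z'=\vec z$ and equality holds. Otherwise, the right-hand side is at most $\mu$. Row $r$ has the same off-diagonal entries in $J(\vec z')$ as in $J(\vec z)$, so $\mu\le J_{r,r}(\vec z')$.

(b) Take $\vec v'$ so close to $\vec v$ that $\lfloor v'_s\rfloor=\lfloor v_s\rfloor$ whenever $v_s\notin\Z$, and that $\lfloor\vec v'(S)\rfloor\le\lfloor\vec v(S)\rfloor$ and $\lceil\vec v'(S)\rceil\ge\lceil\vec v(S)\rceil$ for all $S\subseteq[m]$. Let $\vec x\in Q(\vec v)$ and $L'\in\mathcal L(\vec v')$. Column $s$ of $J(\vec z)$ depends only on $z_s$. Hence some $L\in\mathcal L(\vec v)$ differs from $L'$ only in coordinates where $\vec v$ is integral. There, $\vec x$ and $\vec v$ agree, so $\vec x(L')-\vec x(L)=\vec v(L')-\vec v(L)\in\Z$. It follows that $\lfloor\vec v(L')\rfloor\le\vec x(L')\le\lceil\vec v(L')\rceil$, and thus $\vec x\in Q(\vec v')$.
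\end{proof}

\begin{lemma}\label{lem:lam}
Theorem~\ref{thm:exist} holds for laminar cost functions.
\end{lemma}

\begin{proof}
Only the values of $\psi_{i,f}$ on $P_{i,f}$ matter, so we may assume that it is continuous. Let $\Lambda$ bound the absolute values in all sets $P_{i,f}$. Let $\mathcal P$ be the product of the players' base polytopes, which is the base polytope of the direct sum of their matroids. A point $\xi\in\mathcal P$ induces a fractional load $\vec v^f(\xi)$ at each facility $f$. Write $Q_f(\xi)$ for its set of roundings.

Let $\Pi(\xi)$ be the set of vectors $\pi$ with entries $\pi_{i,f}\in[-\Lambda,\Lambda]$ such that, for $r=r(i,f)$ and all $\vec x\in Q_f(\xi)$,
\[
\pi_{i,f}\le p^f_r(\vec x),\qquad\text{and}\qquad \pi_{i,f}\ge p^f_r(\vec x-\vec 1_r)\ \text{ if }x_r\ge1 .
\]
By Lemma~\ref{lem:round}(a), $\Pi(\xi)$ is a non-empty closed box. By Lemma~\ref{lem:round}(b), $\Pi(\xi')\subseteq\Pi(\xi)$ for $\xi'$ near $\xi$, so $\Pi$ has a closed graph. Let $\mathcal P(\pi)$ be the face of $\mathcal P$ that minimizes $\sum_{i,f}\psi_{i,f}(\pi_{i,f})\xi_{i,f}$. The correspondence $(\xi,\pi)\mapsto\mathcal P(\pi)\times\Pi(\xi)$ acts on a compact convex set, has non-empty convex values, and has a closed graph. By Kakutani's theorem, there are $\xi\in\mathcal P(\pi)$ and $\pi\in\Pi(\xi)$.

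The inequalities that define the sets $Q_f(\xi)$ put integer bounds on sums over a laminar family of sets of pairs $(i,f)$, and $\xi$ satisfies them. By (M2), the face $\mathcal P(\pi)$ contains an integral point that satisfies them as well. This point is a strategy profile whose load at each $f$ lies in $Q_f(\xi)$. Together with $\pi$, it meets the conditions of Lemma~\ref{lem:cert}.
\end{proof}

\begin{lemma}\label{lem:asc}
Theorem~\ref{thm:exist} holds for ascending cost functions.
\end{lemma}

\begin{proof}
We maintain numbers $\pi_{i,f}\in P_{i,f}$, called \emph{bounds}, and minimum-weight bases $B_i$ for the weights $\psi_{i,f}(\pi_{i,f})$. Initially, $\pi_{i,f}=\min P_{i,f}$. We repeat the following step as long as some facility $f$ has a user whose price exceeds her bound. We omit the superscript $f$.

Let $\vec x$ be the current load at $f$. For $s\in\supp(\vec x)$, let $\theta_s$ be the least bound at $f$ among the users of $s$. Call $r\in\supp(\vec x)$ \emph{recoverable} if there is $\vec u\in\{0,\dots,n+1\}^m$ with
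\[
u_r\ge x_r,\qquad c_r(\vec u)\le\theta_r,\qquad c_s(\vec u-\vec 1_r+\vec 1_s)>\theta_s\ \text{ whenever }u_s<x_s .
\]
If every $r$ were recoverable, the witnesses $\vec u^r$ would satisfy~\eqref{eq:asc}. Then $c_r(\vec x)\le\theta_r$ for all $r\in\supp(\vec x)$, contrary to the choice of $f$. So pick a resource $r$ that is not recoverable and a user $i$ of $r$ with $\pi_{i,f}=\theta_r$. As $\vec u=\vec x$ is not a witness, $c_r(\vec x)>\theta_r$. We can therefore raise $\pi_{i,f}$ to the next element of $P_{i,f}$. By (M1), we can update $B_i$ so that player $i$ keeps all facilities other than $f$.

The bounds only increase, so the process stops. Let $\vec y$ be the final load at $f$. We claim that $p_r(\vec y)>\theta_r$ for every step at $f$, and we use backward induction over these steps. Suppose that $p_r(\vec y)\le\theta_r$, and let $\vec u=\vec y+\vec 1_r$. If $u_s<x_s$, then some user $j\ne i$ of $s$ leaves $f$ after this step. She can do so only in a step that raises $\pi_{j,f}$, and this bound is at least $\theta_s$. By induction,
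\[
c_s(\vec u-\vec 1_r+\vec 1_s)=p_s(\vec y)>\theta_s .
\]
In particular $s\neq r$, so $u_r\ge x_r$. Since $c_r(\vec u)=p_r(\vec y)\le\theta_r$, the resource $r$ was recoverable, a contradiction.

At the end, $q_{i,f}\le\pi_{i,f}$ for $f\in B_i$. For $f\in F_i\setminus B_i$, either $\pi_{i,f}=\min P_{i,f}$, or the claim shows that $q_{i,f}$ exceeds the previous value of $\pi_{i,f}$. In both cases $q_{i,f}\ge\pi_{i,f}$, and Lemma~\ref{lem:cert} applies.
\end{proof}

\begin{lemma}\label{lem:desc}
Theorem~\ref{thm:exist} holds for descending cost functions.
\end{lemma}

\begin{proof}
Now start with $\pi_{i,f}=\max P_{i,f}$. Call $i$ an \emph{outsider} of resource $r(i,f)$ if $f\in F_i\setminus B_i$. Suppose that some facility $f$, with load $\vec x$, has an outsider whose price is below her bound. Let $\theta_s$ be the largest bound at $f$ among the outsiders of $s$, or $-\infty$ if there are none. Call $r$ recoverable if there is $\vec u\in\{0,\dots,n\}^m$ with
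\[
u_r\le x_r,\qquad p_r(\vec u)\ge\theta_r,\qquad p_s(\vec u+\vec 1_r-\vec 1_s)<\theta_s\ \text{ whenever }u_s>x_s .
\]
If every $r$ were recoverable, then~\eqref{eq:desc} would hold and give $p_r(\vec x)\ge\theta_r$ for all $r$, contrary to the choice of $f$. Pick a resource $r$ that is not recoverable. As $\vec u=\vec x$ is not a witness, $p_r(\vec x)<\theta_r$. Take an outsider $i$ of $r$ with $\pi_{i,f}=\theta_r$ and lower this bound to the next element of $P_{i,f}$. By (M1), we can update $B_i$ so that player $i$ joins no facility other than $f$.

This process also stops. Let $\vec y$ be the final load at $f$. We claim that $y_r=0$ or $c_r(\vec y)<\theta_r$ for every step at $f$. Suppose that this fails for some step but holds for all later ones, and let $\vec u=\vec y-\vec 1_r$. If $u_s>x_s$, then some outsider $j\ne i$ of $s$ joins $f$ in a later step. That step lowers $\pi_{j,f}$ from a value of at most $\theta_s$, so $p_s(\vec u+\vec 1_r-\vec 1_s)=c_s(\vec y)<\theta_s$. In particular $s\ne r$. Hence $\vec u$ shows that $r$ was recoverable, a contradiction.

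By the claim, $q_{i,f}\le\pi_{i,f}$ for $f\in B_i$ at the end. The stopping rule gives $q_{i,f}\ge\pi_{i,f}$ for the outsiders, and Lemma~\ref{lem:cert} applies.
\end{proof}

This proves Theorem~\ref{thm:exist} and the sufficiency in Theorems~\ref{thm:main} and~\ref{thm:fork}. If every facility has at most $m$ resources, both algorithms stop after at most $n|F|(n+1)^m$ steps. For fixed $m$, they run in polynomial time, given oracles for the costs and the matroids.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fork}: Necessity}

We first show that any asymmetry lets a game transmit a signal in one direction only. Afterwards, we can argue about circuits instead of games.

\begin{definition}
A \emph{gate} consists of a function $\vec c\in\C$ and a finite set of \emph{ports}. Port $j$ has a resource $r(j)$ and a threshold $\theta_j\in\R$. For a set $S$ of ports, let
\[
q_j(S)=p_{r(j)}\Bigl(\sum_{k\in S-j}\vec 1_{r(k)}\Bigr).
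\]
We require $\theta_j$ to differ from all these prices, and we call $j$ \emph{firm} if $\theta_j$ exceeds them all. Given a set $U$ of \emph{active} ports, a set $Y\subseteq U$ is \emph{stable for $U$} if
\[
Y=\{j\in U: q_j(U\setminus Y)>\theta_j\}.
\]
The ports in $Y$ are \emph{rejected}, and those in $U\setminus Y$ are \emph{present}.

A \emph{circuit} consists of finitely many gates and of directed \emph{wires} between distinct ports. At most one wire enters and at most one wire leaves each port. A port without an entering wire is \emph{permanent}. A \emph{state} assigns to every gate an active set and a stable set for it, such that all permanent ports are active and the head of each wire is active if and only if its tail is rejected. We call $\C$ \emph{solvable} if every circuit has a state.
\end{definition}

\begin{lemma}\label{lem:sim}
If $\C$ is consistent and contains a function that is not symmetric, then $\C$ is solvable.
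\end{lemma}

\begin{proof}
Choose $\vec c\in\C$, $\vec z$, and $r\ne s$ such that $\alpha=J_{s,r}(\vec z)$ and $\beta=J_{r,s}(\vec z)$ satisfy $\alpha\ne\beta$ and $|\alpha|\ge|\beta|$. A \emph{link} of scale $\lambda$ is a facility with cost $\lambda\vec c+\vec b$ in which players without alternatives generate the load $\vec z$. Two more players have access to it, a \emph{sender} on $r$ and a \emph{receiver} on $s$. Their respective prices are
\[
\kappa+\lambda\beta\,\chi(\text{the receiver uses the link})\quad\text{and}\quad\kappa'+\lambda\alpha\,\chi(\text{the sender uses the link}),
\]
where we can prescribe $\kappa$ and $\kappa'$ through $\vec b$. Similarly, a \emph{private} facility, to which only one player has access, can be given any cost.

Suppose that $\alpha\beta<0$. Take one link with $\lambda=1$, $\kappa=-\beta/2$, and $\kappa'=-\alpha/2$, and give both players private facilities of cost $0$. One of them prefers the link exactly when the other uses it, and the other has the opposite preference. There is no equilibrium. Hence $\alpha\beta\ge0$, and so $|\alpha|>|\beta|$.

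Suppose that $\alpha<0$. Take three players and three links, indexed modulo $3$, with $\lambda=1$, $\kappa'=0$, and $\kappa\in(\alpha-\beta,0)$. Player $k$ is the receiver of link $k$ and the sender of link $k+1$. She strictly prefers link $k$ if player $k-1$ uses it, and link $k+1$ otherwise. So in an equilibrium, player $k$ acts as a sender if and only if player $k-1$ does not, which is impossible. Hence $\alpha>\beta\ge0$.

Now consider a circuit. We create a facility for each gate, with the cost function of that gate, and a player for each port $j$, with access to resource $r(j)$ there. If no wire leaves $j$, her \emph{exit} is a private facility of cost $\theta_j$. Fix $\rho>1$ with $\rho\beta<\alpha$. A wire from $j$ to $j'$ becomes a chain of new links $1,\dots,K$ with scales $\lambda_k=\varepsilon\rho^k$:
\begin{itemize}
\item Player $j$ is the sender of link $1$, with $\kappa=\theta_j$. This link is her exit.
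\item For $k<K$, a new player is the receiver of link $k$, with $\kappa'=0$, and the sender of link $k+1$, with $\kappa\in(0,\lambda_k\alpha-\lambda_{k+1}\beta)$.
\item Player $j'$ is the receiver of link $K$, with $\kappa'=-\lambda_K\alpha/2$.
\end{itemize}
Choose $\varepsilon>0$ so small that no port $j$ has a price in $[\theta_j,\theta_j+\lambda_1\beta]$. Then choose $K$ so large that $\lambda_K\alpha/2$ exceeds the absolute value of every possible price at a gate or an exit.

This game has an equilibrium by consistency. In it, the sender of link $k+1$ uses that link if and only if the sender of link $k$ uses link $k$. Player $j'$ avoids link $K$ if and only if its sender uses it, hence if and only if player $j$ takes her exit. A player who is at her gate or at her exit takes the exit if and only if her price at the gate exceeds her threshold. Declare these players active, and declare those at their exits rejected. This is a state of the circuit.
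\end{proof}

A \emph{gate at $\vec z$} is a gate that contains firm permanent ports of total load $\vec z$, in addition to the ports that we list. In such a gate, we state the threshold of a port on resource $s$ relative to $p_s(\vec z)$, and we write $J$ for $J(\vec z)$. Thresholds are always chosen to avoid the finitely many prices.

\begin{lemma}\label{lem:not}
Let $\C$ be solvable and $\vec c\in\C$. Then $\vec c$ is monotone, and there are no $\vec z,r,s,t$ with $J_{s,r}(\vec z)>J_{s,t}(\vec z)$ and $J_{t,r}(\vec z)<J_{t,s}(\vec z)$.
\end{lemma}

\begin{proof}
From a violation of either statement, we build a gate at $\vec z$ with a firm port on $r$ and a permanent port on $t$, such that the second is rejected if and only if the first is inactive. A wire from the second to the first then gives a circuit without a state.

If $J_{t,r}<0$, it suffices to give the port on $t$ a threshold in $(J_{t,r},0)$. Thus $\vec c$ is monotone. For the second statement, give the port on $t$ a threshold in $(J_{t,r},J_{t,s})$, and add a permanent port on $s$ with a threshold in $(J_{s,t},J_{s,r})$. By monotonicity, the added port is present if and only if the firm port on $r$ is inactive. In that case, the port on $t$ has relative price $J_{t,s}$ and is rejected. Otherwise, it has relative price $J_{t,r}$ and is present.
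\end{proof}

The next lemma is the only step of the necessity proof that uses the local effect form.

\begin{lemma}\label{lem:nofork}
Let $\C$ be solvable. Then every local effect function $\vec c\in\C$ without a fork is laminar.
\end{lemma}

\begin{proof}
Fix $\vec z$. By Lemma~\ref{lem:not} and the absence of forks, $J\ge0$, and for all $r,s,t$,
\begin{equation}\label{eq:triple}
J_{s,r}>J_{s,t}\quad\Longrightarrow\quad J_{t,r}=J_{t,s}.
\end{equation}
For $t=s$, this gives $J_{s,r}\le J_{s,s}$. In particular, every non-empty level set of row $s$ contains $s$.

Suppose that a level set $L$ of row $s$ and a level set $L'$ of row $t$ are neither disjoint nor nested. Then $s\ne t$. If $t\notin L$, then row $t$ is constant on $L$ by~\eqref{eq:triple}, so $L$ is contained in $L'$ or disjoint from it. Hence $t\in L$, and likewise $s\in L'$. Choose $r\in L\setminus L'$ and $r'\in L'\setminus L$. The resources $r,r',s,t$ are distinct, and
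\[
\min\{J_{s,r},J_{s,t}\}>J_{s,r'},\qquad \min\{J_{t,r'},J_{t,s}\}>J_{t,r}.
\]

We build two gates at $\vec z$. Each has firm ports on $r$ and $r'$ and permanent ports on $s$ and $t$. The port on $s$ has a threshold in
\begin{align*}
&\bigl(J_{s,r'},\ \min\{J_{s,r},J_{s,t}\}\bigr)&&\text{in the first gate,}\\
&\bigl(J_{s,r'}+\max\{J_{s,r},J_{s,t}\},\ J_{s,r}+J_{s,t}\bigr)&&\text{in the second gate.}
\end{align*}
For the port on $t$, exchange $s$ with $t$ and $r$ with $r'$. Let the input $(a,a')\in\{0,1\}^2$ indicate whether the ports on $r,r'$ are active, and let the output $(y,y')$ indicate whether the ports on $s,t$ are rejected. The effects of distinct resources add up, so stability means
\begin{align*}
y&=a\vee\neg y', & y'&=a'\vee\neg y &&\text{in the first gate,}\\
y&=a\wedge\neg y', & y'&=a'\wedge\neg y &&\text{in the second gate.}
\end{align*}
If $a\ne a'$, both gates return $(y,y')=(a,a')$. The first gate never returns $(0,0)$, and the second returns $y\ne y'$ on input $(1,1)$.

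Wire the outputs of the first gate to the inputs of the second in the same order. Wire the outputs of the second gate to the inputs of the first in the opposite order. In a state, the second gate has a non-zero input, so it returns a pair $(y,y')$ with $y\ne y'$. The first gate then receives and returns $(y',y)$, and so does the second. This is a contradiction.
\end{proof}

We turn to sets with a fork. A fork lets us copy signals, and hence compute with them. Below, a map on sets is \emph{isotone} if it preserves inclusion.

\begin{lemma}\label{lem:control}
Let $\C$ be solvable and contain a function with a fork. Consider finitely many gates, and let $\Gamma$ be an isotone map on the subsets of the set of all their ports. Then there is a set $Y$ of ports that is stable for $\Gamma(Y)$ in every gate.
\end{lemma}

\begin{proof}
Let $\vec z,r,s,t$ satisfy~\eqref{eq:fork}, and recall that all functions in $\C$ are monotone. We use three gates at $\vec z$.
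\begin{itemize}
\item \emph{Copy.} Take a firm port on $r$ and permanent ports on $s$ and $t$ with thresholds in $(J_{s,t},J_{s,r})$ and $(J_{t,s},J_{t,r})$. Each of the latter two is rejected if and only if the port on $r$ is active.
\item \emph{Or.} Take two firm ports on $r$ and a permanent port on $s$ with a threshold in $(0,J_{s,r})$. The last port is rejected if and only if at least one of the first two is active.
\item \emph{And.} Take one firm port on $r$ and a port on $s$ with a threshold in $(0,J_{s,r})$. The second port is rejected if and only if both are active.
\end{itemize}
For every given port $j$, the condition $j\in\Gamma(Y)$ is constant or a disjunction of conjunctions of conditions $k\in Y$. In the second case, we compute it from these three gates and wire the result to $j$. If it is always true, we leave $j$ permanent. If it is always false, we wire a new firm port to $j$. A state of the resulting circuit yields $Y$.
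\end{proof}

Next, we turn violations of the last two properties in Definition~\ref{def:four} into gates in which any one stable set can be forbidden by isotone feedback.

\begin{lemma}\label{lem:veto}
Let $\vec c$ be monotone.
\begin{itemize}
\item[(a)] If $\vec c$ is not ascending, then there is a gate with a set $U$ of ports that has the following property. For every $E$ that is stable for $U$, there is an isotone map $\varphi_E$ with values containing $U$ such that
\begin{equation}\label{eq:veto}
Y\text{ is stable for }\varphi_E(Y)\quad\Longrightarrow\quad Y\text{ is stable for }U\text{ and }Y\ne E .
\end{equation}
\item[(b)] If $\vec c$ is not descending, the same holds with maps $\varphi_E$ whose values are contained in $U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\vec x$ and $(\vec u^r)$ violate the definition. The set $U$ consists of $x_s$ ports on each $s\in\supp(\vec x)$, with threshold $\theta_s=c_s(\vec u^s)+\varepsilon$. For small $\varepsilon>0$, we have $c_s(\vec u^r-\vec 1_r+\vec 1_s)>\theta_s$ whenever $u^r_s<x_s$, and $c_r(\vec x)>\theta_r$ for some $r$. The gate also has a sufficiently long list of firm ports on every resource.

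Let $E$ be stable for $U$. It is non-empty because $c_r(\vec x)>\theta_r$ for some $r$. Fix $j\in E$, and let $r=r(j)$, $\vec u=\vec u^r$, and $D=\{s:u_s<x_s\}$. Note that $r\notin D$. If $j\notin Y$, set $\varphi_E(Y)=U$. If $j\in Y$, let $\varphi_E(Y)$ consist of $U$ and the first $k_s$ listed firm ports on each $s$, where
\[
k_s=\begin{cases}u_s&\text{if }s\in D,\\ u_s-x_s+|\{k\in (Y\cap U)-j:\ r(k)=s\}|&\text{if }s\notin D.\end{cases}
\]
This map is isotone. Suppose that $Y$ is stable for $\varphi_E(Y)$ and that $j\in Y$. Apart from the ports of $U$ on resources in $D$, the present ports have load exactly $\vec u-\vec 1_r$. So a port of $U$ on $s\in D$ has price at least $c_s(\vec u-\vec 1_r+\vec 1_s)>\theta_s$ and is rejected. Hence $j$ has price $c_r(\vec u)<\theta_r$, contradicting $j\in Y$. We conclude that $j\notin Y$, which gives~\eqref{eq:veto}.

(b) Let $\vec x$ and $(\vec u^r)$ violate the definition. On each resource $s$, we list $x_s$ firm ports, followed by $1+\max_r u^r_s$ \emph{ordinary} ports with threshold $\theta_s=p_s(\vec u^s)-\varepsilon$. Let $U$ be the set of all ports. For small $\varepsilon>0$, we have $p_s(\vec u^r+\vec 1_r-\vec 1_s)<\theta_s$ whenever $u^r_s>x_s$, and $p_r(\vec x)<\theta_r$ for some $r$.

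Let $E$ be stable for $U$. By the last inequality, some ordinary port $j$ is not in $E$. Let $r=r(j)$ and $\vec u=\vec u^r$. If $j\in Y$, set $\varphi_E(Y)=U$. If $j\notin Y$, let $\varphi_E(Y)$ consist of $j$ and the first $u_s$ ports on each $s$. The latter do not include $j$, since $u_r\le x_r$. This map is isotone. Suppose that $Y$ is stable for $\varphi_E(Y)$ and that $j\notin Y$. An active ordinary port other than $j$ lies on a resource $s$ with $u_s>x_s$. Its price is at most $p_s(\vec u+\vec 1_r-\vec 1_s)<\theta_s$, so it is present. Hence $j$ has price $p_r(\vec u)>\theta_r$, contradicting $j\notin Y$. We conclude that $j\in Y$, which gives~\eqref{eq:veto}.
\end{proof}

To reach a contradiction, we must forbid the very set that a gate settles on. We let each gate guess its own stable set from those of the other gates. The following result of Butler et al.~\cite{BHKL} ensures that some guess is right. We include its short proof.

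\begin{lemma}\label{lem:hat}
For finite non-empty sets $\mathcal A,\mathcal B$, there are $k,\ell\ge1$ and maps $\gamma_1,\dots,\gamma_k:\mathcal B^\ell\to\mathcal A$ and $\eta_1,\dots,\eta_\ell:\mathcal A^k\to\mathcal B$ such that every pair $(a,b)\in\mathcal A^k\times\mathcal B^\ell$ satisfies $a_i=\gamma_i(b)$ for some $i$ or $b_j=\eta_j(a)$ for some $j$.
\end{lemma}

\begin{proof}
Let $k=|\mathcal B|$, and let $\eta_1,\dots,\eta_\ell$ be all maps $\mathcal A^k\to\mathcal B$. For $b\in\mathcal B^\ell$, let $D(b)$ be the set of all $a$ with $\eta_j(a)\ne b_j$ for every $j$. No $\eta_j$ maps $D(b)$ onto $\mathcal B$, so $|D(b)|<k$. Enumerate $D(b)$, and let $\gamma_i(b)$ be the $i$-th coordinate of its $i$-th element, or an arbitrary value if there is no such element.
\end{proof}

\begin{lemma}\label{lem:withfork}
Let $\C$ be solvable and contain a function with a fork. Then the functions in $\C$ are all ascending or all descending.
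\end{lemma}

\begin{proof}
All functions in $\C$ are monotone by Lemma~\ref{lem:not}. We first observe that, in any gate,
\begin{equation}\label{eq:anti}
Y\text{ stable for }V,\quad Y'\text{ stable for }V',\quad V'\subseteq V,\quad Y\subseteq Y'\quad\Longrightarrow\quad Y=Y'.
\end{equation}
Indeed, $V'\setminus Y'\subseteq V\setminus Y$, so every $j\in Y'$ satisfies $q_j(V\setminus Y)\ge q_j(V'\setminus Y')>\theta_j$.

Suppose that one function in $\C$ is not ascending and that one, possibly the same, is not descending. Let $G,U,\varphi$ and $G',U',\varphi'$ be given by parts (a) and (b) of Lemma~\ref{lem:veto}. Let $\mathcal A$ be the family of stable sets for $U$ in $G$, and let $\mathcal B$ be that for $U'$ in $G'$. Both are non-empty since $\C$ is solvable. Apply Lemma~\ref{lem:hat}, and take copies $G_1,\dots,G_k$ of $G$ and $G'_1,\dots,G'_\ell$ of $G'$. Given sets $Y_i$ and $Y'_j$ of their ports, define the active sets
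\begin{align*}
V_i&=U\cup\bigcup\bigl\{\varphi_{\gamma_i(b)}(Y_i):\ b\in\mathcal B^\ell,\ b_h\subseteq Y'_h\text{ for all }h\in[\ell]\bigr\},\\
V'_j&=U'\cap\bigcap\bigl\{\varphi'_{\eta_j(a)}(Y'_j):\ a\in\mathcal A^k,\ Y_h\subseteq a_h\text{ for all }h\in[k]\bigr\}.
\end{align*}
When the sets $Y_i$ and $Y'_j$ grow, the union gains terms, the intersection loses terms, and every term grows. So the active sets depend isotonically on them. By Lemma~\ref{lem:control}, we can choose them such that each $Y_i$ is stable for $V_i$ and each $Y'_j$ is stable for $V'_j$.

We have $U\subseteq V_i$ and $V'_j\subseteq U'$. By~\eqref{eq:anti}, the only tuple that can occur in the intersection is $a=(Y_1,\dots,Y_k)$, and the only one that can occur in the union is $b=(Y'_1,\dots,Y'_\ell)$. Thus $V_i$ equals $U$ or a single set $\varphi_E(Y_i)$. In either case $Y_i\in\mathcal A$, using~\eqref{eq:veto} in the second. In the same way, $Y'_j\in\mathcal B$. Therefore both tuples do occur, and
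\[
V_i=\varphi_{\gamma_i(b)}(Y_i),\qquad V'_j=\varphi'_{\eta_j(a)}(Y'_j).
\]
Now~\eqref{eq:veto} gives $a_i\ne\gamma_i(b)$ for all $i$ and $b_j\ne\eta_j(a)$ for all $j$. This contradicts Lemma~\ref{lem:hat}.
\end{proof}

To finish, let $\C$ be consistent and contain a function that is not symmetric. It is solvable by Lemma~\ref{lem:sim}. If some member has a fork, Lemma~\ref{lem:withfork} applies. If none has a fork and all are local effect functions, then all are laminar by Lemma~\ref{lem:nofork}. This proves Theorem~\ref{thm:fork} and the equivalence in Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}: The four sets are incomparable}

For each property, we give a local effect function that has none of the other three. The function $c(x)=-x$ is symmetric but not monotone. The function in Example~\ref{ex:nested} is laminar and not symmetric. It is neither ascending nor descending by Lemmas~\ref{lem:affine} and~\ref{lem:graphs} below. For the remaining two functions, let $m=2$ and $\{r,s\}=\{1,2\}$.

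Let $c_r(\vec x)=\chi(x_s\ge1)$. This function is descending. Indeed, $p_r(\vec u^r)>p_r(\vec x)$ forces $u^r_s>x_s$, and then~\eqref{eq:desc} requires $1<p_s(\vec u^s)$, which is impossible. It is not ascending, as $\vec x=(1,1)$, $\vec u^1=(2,0)$, $\vec u^2=(0,2)$ show. At $\vec z=(1,0)$, we have $J_{1,2}=1$ and $J_{1,1}=J_{2,1}=0$, so it is neither symmetric nor laminar.

Let $c_r(\vec x)=\max\{x_r-2,0\}+\chi(x_s\ge2)$. Suppose that~\eqref{eq:asc} holds, that $u^r_r\ge x_r$, and that $c_r(\vec u^r)<c_r(\vec x)$. Then $u^r_s<2\le x_s$, and the first summand of $c_r$ is the same at $\vec u^r$ and $\vec x$. By~\eqref{eq:asc}, $\chi(u^r_r\ge3)>c_s(\vec u^s)$. Hence $x_r=u^r_r\ge3$ and $u^s_r\le1$. Applying~\eqref{eq:asc} to $\vec u^s$ gives $1\ge c_r(\vec u^s-\vec 1_s+\vec 1_r)>c_r(\vec u^r)\ge1$, a contradiction. So the function is ascending. It is not descending, as $\vec x=(1,1)$, $\vec u^1=(0,2)$, $\vec u^2=(2,0)$ show. At $\vec z=(0,1)$, we again have $J_{1,2}=1$ and $J_{1,1}=J_{2,1}=0$. This completes the proof of Theorem~\ref{thm:main}.

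\section{Parallel games with affine costs}

An affine function $\vec c(\vec x)=\vec A\vec x+\vec b$ has $J(\vec z)=\vec A$ for all $\vec z$, so symmetry and laminarity can be read off the matrix. The other two properties merge into one.

\begin{definition}
A matrix $\vec A\in\R^{m\times m}_{\ge0}$ is \emph{substitutable} if, for all $\vec d^1,\dots,\vec d^m\in\Z^m$ with
\begin{equation}\label{eq:subst}
\bigl(\vec A(\vec d^r-\vec 1_r+\vec 1_s)\bigr)_s>(\vec A\vec d^s)_s\quad\text{whenever }d^r_s<0,
\end{equation}
we have $(\vec A\vec d^r)_r\ge0$ for all $r$.
\end{definition}

For a rational matrix, this can be decided by solving finitely many integer linear programs, one for each sign pattern and each $r$.

\begin{lemma}\label{lem:affine}
For $\vec c(\vec x)=\vec A\vec x+\vec b$, being ascending and being descending are both equivalent to $\vec A$ being substitutable.
\end{lemma}

\begin{proof}
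Monotonicity means $\vec A\ge0$. Put $\vec d^r=\vec u^r-\vec x$ for $r\in\supp(\vec x)$ and $\vec d^r=\vec 0$ otherwise. Then~\eqref{eq:asc} becomes~\eqref{eq:subst}. With $\vec d^r=\vec x-\vec u^r$, condition~\eqref{eq:desc} becomes~\eqref{eq:subst}. In both cases, the conclusion becomes $(\vec A\vec d^r)_r\ge0$. Conversely, \eqref{eq:subst} with $s=r$ forces $d^r_r\ge0$. So every family that satisfies~\eqref{eq:subst} arises in both ways from a vector $\vec x$ with large positive entries.
\end{proof}

Together with the equivalence in Theorem~\ref{thm:main}, this gives the following.

\begin{theorem}\label{thm:affine}
A set of affine cost functions is consistent for parallel games if and only if their matrices are all symmetric, all laminar, or all substitutable.
\end{theorem}

\subsection{Neighborhood loads}

Consider a resource graph with neighborhoods $N_r\subseteq[m]$, where $r\in N_r$, and let $c_r(\vec x)=\vec x(N_r)$. Write $s\preceq r$ if $s\in N_r$. A \emph{diamond} consists of $r,s,s',t$ with $r\preceq s\preceq t$ and $r\preceq s'\preceq t$, where $s$ and $s'$ are incomparable.

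\begin{theorem}\label{thm:graphs}
Let $c_r(\vec x)=\vec x(N_r)$ with $r\in N_r$ for all $r$. Then $\{\vec c\}$ is consistent for parallel games if and only if $\preceq$ is symmetric, or the neighborhoods form a laminar family, or $\preceq$ is transitive and has no diamond.
\end{theorem}

The non-empty level sets of the matrix of $\vec c$ are the neighborhoods. So the theorem follows from Theorem~\ref{thm:affine} and the next lemma.

\begin{lemma}\label{lem:graphs}
The matrix of $\vec c$ is substitutable if and only if $\preceq$ is transitive and has no diamond.
\end{lemma}

\begin{proof}
If $r\preceq s\preceq t$ and $r\not\preceq t$, let $\vec d^t=2\cdot\vec 1_r-\vec 1_s$. If $\preceq$ is transitive and has a diamond, let $\vec d^t=\vec 1_r-\vec 1_s-\vec 1_{s'}$; here $t\notin N_s\cup N_{s'}$. Let all other vectors be zero. In both cases~\eqref{eq:subst} holds, but $\vec d^t(N_t)=-1$.

Conversely, let $\preceq$ be transitive and without a diamond, and let $K_s$ be the class of $s$ in this preorder. Then $N_s$ is the disjoint union of $K_s$ and of sets $N_{s'}$, one for each maximal class strictly below $s$. Suppose that~\eqref{eq:subst} holds and that some $\delta_t=\vec d^t(N_t)$ is negative. Choose such a $t$ in a $\preceq$-minimal class, with $\delta_t$ least in its class, and let $\vec d=\vec d^t$.

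We show by induction along the preorder that $\vec d(N_s)\ge0$ for all $s$ strictly below $t$. If $d_{s'}<0$ for some $s'\in K_s$, then~\eqref{eq:subst} gives $\vec d(N_s)+1>\delta_{s'}\ge0$, and $\vec d(N_s)$ is an integer. Otherwise, the claim follows from the decomposition of $N_s$. Moreover, $d_s\ge0$ for $s\in K_t$, since otherwise~\eqref{eq:subst} gives $\delta_t>\delta_s$. The decomposition of $N_t$ now yields $\delta_t\ge0$, a contradiction.
\end{proof}

\subsection{Weighted players with player-specific costs}

In a \emph{weighted singleton congestion game with player-specific costs}, every player has a fixed weight and picks one resource from those available to her. Her cost is a non-decreasing function of the total weight on that resource, and this function may depend on both the player and the resource.

\begin{theorem}\label{thm:weights}
Let $W\subseteq\R_{>0}$ be non-empty. Every weighted singleton congestion game with player-specific costs and weights in $W$ has a pure Nash equilibrium if and only if $|W|=1$ or $W=\{k\Delta,(k+1)\Delta\}$ for some $\Delta>0$ and some integer $k\ge1$.
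\end{theorem}

\begin{proof}
For weights $w_1<\dots<w_m$, let $\vec A$ be the matrix all of whose rows equal $\vec w^\top$. With $\delta_r=\vec w^\top\vec d^r$, condition~\eqref{eq:subst} reads
\begin{equation}\label{eq:weights}
\delta_r-w_r>\delta_s-w_s\quad\text{whenever }d^r_s<0 .
\end{equation}
We determine when $\vec A$ is substitutable. For $m=1$, it is. For $m\ge3$, it is not, as $\vec d^1=\vec 1_2-\vec 1_3$ shows, with all other vectors zero. Let $m=2$ and $\Delta=w_2-w_1$. If $w_1/\Delta\notin\Z$, put $k=\lceil w_1/\Delta\rceil$, $\vec d^1=(k+1,-k)$, and $\vec d^2=\vec 0$. Then $\delta_1=w_1-k\Delta\in(-\Delta,0)$, so $\vec A$ is not substitutable. Now let $w_1/\Delta\in\Z$ and assume~\eqref{eq:weights}. If $\vec d^r$ has a negative entry $d^r_s$, then $s\ne r$ and $\vec d^s\ge0$. Hence $\delta_r>\delta_s-\Delta\ge-\Delta$. Since $\delta_r$ is a multiple of $\Delta$, it is non-negative. So $\vec A$ is substitutable.

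If $W$ has one of the stated forms, each game is a parallel matroid game of rank one over $\{\vec x\mapsto\vec A\vec x\}$. It has an equilibrium by Lemma~\ref{lem:affine} and Theorem~\ref{thm:exist}.

Otherwise, some two or three weights in $W$ give a matrix $\vec A$ that is not substitutable. It has a fork, with $r=2$ and $s=t=1$. By Lemmas~\ref{lem:withfork} and~\ref{lem:affine}, some circuit over $\{\vec x\mapsto\vec A\vec x\}$ has no state. We turn it into a game with fixed weights. Port $j$ becomes a player of weight $w_{r(j)}$. Each gate becomes a resource, available to its ports, whose cost is its total weight. Each wire becomes a resource available to its tail $j$ and its head $j'$. Player $j$ pays $\theta_j$ there. Player $j'$ pays $-\Lambda$ if she is alone and $\Lambda$ otherwise, where $\Lambda$ exceeds all prices and thresholds in absolute value. A port $j$ with no leaving wire gets a private resource of cost $\theta_j$.

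In an equilibrium, the head of a wire avoids it if and only if the tail uses it. A player who is not on an entering wire avoids her gate if and only if her price there exceeds her threshold. An equilibrium would therefore define a state, so there is none.
\end{proof}

By Theorem~\ref{thm:exist}, the positive part remains true for matroid strategy sets, and also when a player's weight varies within $W$ from resource to resource.

\section{Scope of the characterization}\label{sec:scope}

Two cases remain open. The first concerns sets without forks that contain functions outside the local effect form. Lemmas~\ref{lem:sim} and~\ref{lem:not} apply to them, but Lemmas~\ref{lem:round} and~\ref{lem:nofork} use that effects add up.

The second concerns singleton games in which a player has several resources in one facility. Our conditions remain necessary there, since these games include the parallel games. They are no longer sufficient. The function $\vec c(\vec x)=(x_1,\,2x_1+2x_2-\tfrac32)$ is laminar. Let one player choose between its two resources, and let another choose between resource $1$ and a private facility of cost $\tfrac32$. The first player prefers resource $1$ exactly when the second uses it, and the second prefers it exactly when the first does not. So this game has no pure Nash equilibrium.

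\begin{thebibliography}{99}

\bibitem{AGMRV} H.~Ackermann, P.~W. Goldberg, V.~S. Mirrokni, H.~R\"oglin, and B.~V\"ocking. A unified approach to congestion games and two-sided markets. \emph{Internet Math.}, 5, 2008.

\bibitem{ARV} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking. Pure Nash equilibria in player-specific and weighted congestion games. \emph{Theoret. Comput. Sci.}, 410, 2009.

\bibitem{BHKL} S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton. Hat guessing games. \emph{SIAM J. Discrete Math.}, 22, 2008.

\bibitem{Daf} S.~C. Dafermos. The traffic assignment problem for multiclass-user transportation networks. \emph{Transportation Sci.}, 6, 1972.

\bibitem{DKM} V.~Danilov, G.~Koshevoy, and K.~Murota. Discrete convexity and equilibria in economies with indivisible goods and money. \emph{Math. Social Sci.}, 41, 2001.

\bibitem{FT} A.~Frank and \'E.~Tardos. Generalized polymatroids and submodular flows. \emph{Math. Program.}, 42, 1988.

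\bibitem{GG} M.~Gadouleau and N.~Georgiou. New constructions and bounds for Winkler's hat game. \emph{SIAM J. Discrete Math.}, 29, 2015.

\bibitem{GK} M.~Gairing and M.~Klimm. Congestion games with player-specific costs revisited. In \emph{Proc. SAGT}, 2013.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 69, 1962.

\bibitem{GuS} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{J. Econom. Theory}, 87, 1999.

\bibitem{HK} T.~Harks and M.~Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Math. Oper. Res.}, 37, 2012.

\bibitem{HKM} T.~Harks, M.~Klimm, and J.~Matuschke. Pure Nash equilibria in resource graph games. \emph{J. Artificial Intelligence Res.}, 72, 2021. arXiv:2007.09017.

\bibitem{HaK} J.~W. Hatfield and F.~Kojima. Matching with contracts: Comment. \emph{Amer. Econom. Rev.}, 98, 2008.

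\bibitem{HM} J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{Amer. Econom. Rev.}, 95, 2005.

\bibitem{JCL} A.~X. Jiang, H.~Chan, and K.~Leyton-Brown. Resource graph games: A compact representation for games with structured strategy spaces. In \emph{Proc. AAAI}, 2017.

\bibitem{KC} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1982.

\bibitem{LT} K.~Leyton-Brown and M.~Tennenholtz. Local-effect games. In \emph{Proc. IJCAI}, 2003.

\bibitem{Mil} I.~Milchtaich. Congestion games with player-specific payoff functions. \emph{Games Econom. Behav.}, 13, 1996.

\bibitem{Nea} P.~R. Neary. When are complements and substitutes dual? arXiv:2610.39844, 2026.

\bibitem{Ros} R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Internat. J. Game Theory}, 2, 1973.

\bibitem{SSZ} G.~Siialov, A.~Suzdaltsev, and I.~Zhukov. Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137, 2026.

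\bibitem{Sub} A.~Subramanian. A new approach to stable matching problems. \emph{SIAM J. Comput.}, 23, 1994.

\bibitem{Tak} K.~Takazawa. A unified model of congestion games with priorities: Two-sided markets with ties, finite and non-affine delay functions, and pure Nash equilibria. arXiv:2407.12300, 2024.

\end{thebibliography}

\end{document}
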